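# When can polarization search beat a coin flip?

Claude

*Autonomous unpublished manuscript*

## Abstract

A polarized community in a signed graph consists of two bands of nodes, with friendly edges inside each band and hostile edges between them. Xiao, Ordozgoiti and Gionis score such communities by the signed bipartiteness ratio $\beta$ and by Polarity, the number of agreeing edges per node. Both scores have a trivial baseline: choose a node set without looking at the signs, and split it by coin flips. We ask when a polynomial-time algorithm can do better.

For Polarity the baseline is a $1/2$-approximation, and we prove that any larger constant is NP-hard. If the maximum degree is at most $\Delta$ times the average degree, the best factor for seeded search is $1/2+\Theta(1/\sqrt\Delta)$.

For $\beta$ the baseline achieves $1/2$. We beat it whenever the optimum $h$ is below $1/3$, whereas the spectral guarantee requires $h<0.067$. Beating it is hard once $h$ exceeds $3/8$, even with a single seed. Thus $1-\beta$ can be approximated within $3/4$, but not within any constant above $4/5$. For $h\le0.029$ our algorithm achieves $\arccos(1-2h)/\pi$, which is optimal. The hardness results with seeds assume the Unique Games Conjecture.

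## 1 Introduction

In a signed graph every edge is friendly or hostile. Xiao, Ordozgoiti and Gionis [19] search such a graph for two opposing bands around given seed nodes. They minimize the signed bipartiteness ratio $\beta$ by a spectral method, and they also evaluate the result by a score called Polarity.

The two scores are closely related. Both $1-\beta$ and Polarity divide the weight of the agreeing edges by the size of the community. The first measures size by volume, and the second by the number of nodes. A random split makes half of the edges inside any set agree, so both scores have a baseline that uses no sign information.

**Motivation.** A community is evidence of polarization only if it scores better than a random split. It is therefore natural to ask how strong a hidden community must be before we can find *any* community that beats the baseline.

For Max-Cut, every constant advantage of the optimum over a random cut can be exploited [7]. Every two-variable constraint satisfaction problem likewise has a nontrivial approximation [10]. One might expect the same here, since both scores are built from pairwise terms. We show that this fails once nodes may be left out of the community.

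**Contributions.** We give one algorithm and several hardness results, listed in Table 1. Here $h$ is the smallest $\beta$ among communities containing the seeds, and $\Delta$ is the ratio of maximum to average degree.

| Question | Previously | Our algorithm | Our hardness |
|---|---|---|---|
| Factor for Polarity | $1/2$ | $1/2$ | $1/2$ |
| The same, given $\Delta$ | $1/2$ | $\frac12+\frac1{4\pi\sqrt\Delta}$ | $\frac12+O(\frac1{\sqrt\Delta})$ |
| Beating $\beta=1/2$ | $h<0.067$ | $h<1/3$ | $h>3/8$ |
| Factor for $1-\beta$ | $0.536$ | $3/4$ | $4/5$ |
| Value of $\beta$ when $h\le0.029$ | $2\sqrt{h(1-h)}$ | $\frac1\pi\arccos(1-2h)$ | $\frac1\pi\arccos(1-2h)$ |

*Table 1: Results, up to an arbitrarily small $\varepsilon$. The first hardness result is NP-hardness and needs no seeds. The others use seeds and the Unique Games Conjecture.*

Our algorithm always keeps the seeds in their prescribed bands. We do not impose the volume bound of [19]. We also do not locate the exact threshold between $1/3$ and $3/8$.

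### 1.1 Related work

**Polarized communities.** The signed bipartiteness ratio is due to Atay and Liu [1]. The name Polarity comes from Bonchi et al. [4], whose objective also subtracts the disagreeing edges. We study the version stated in [19], which counts only agreeing edges. Maximizing it amounts to finding a densest balanced subgraph, not necessarily induced.

**Bipartiteness ratio.** On all-negative graphs, $\beta$ is Trevisan's bipartiteness ratio [18], and the maximum of $1-\beta$ is the dual Cheeger constant of Bauer and Jost [2]. Their inequalities and the signed analogues give a sweep with $\beta\le2\sqrt{h(1-h)}$. This is the best earlier bound we know for constant $h$, and it yields the last three entries of the column "Previously". The sweep need not contain the seeds. Soma, Ye and Yoshida [17] approximate the bipartiteness ratio within $O(\log n)$, which gives no information when $h$ is constant.

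**Ratio objectives.** The closest work is that of Bhaskara et al. [3] on maximizing $x^TAx/x^Tx$ over $\{-1,0,1\}^n$. Our relaxation combines their vector constraint with Charikar's program for densest subgraphs [6]. Our rounding combines Charikar's thresholds with the hyperplanes of Goemans and Williamson [9]. The new part of the algorithm is its analysis.

**Hardness tools.** Representing conjunctions by nodes is an idea of Feige [8], applied to ratio objectives in [3] under an average-case assumption. We start instead from Chan's theorem [5]. Our seeded reductions follow the long-code method of Khot et al. [12] and use Mossel's Gaussian bound [15]. The coupling between our levels extends the one in Mossel's "Majority is most predictable" theorem. The level systems and the inequalities that bound them are, to our knowledge, new.

## 2 Problem formulation

**Signed graphs.** Let $G=(V,E)$ be a simple graph with at least one edge. Each edge has a weight $w_e>0$ and a sign $\sigma_e=\pm1$. We write $d_v$ for the weighted degree and $\operatorname{vol}(C)=\sum_{v\in C}d_v$.

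**Measuring polarization.** A *community* is a nonzero vector $x\in\{-1,0,1\}^V$. Its bands are $x^{-1}(1)$ and $x^{-1}(-1)$, and their union is denoted by $C$. An edge $uv$ *agrees* with $x$ if $\sigma_{uv}x_ux_v=1$. For a positive node measure $\mu$, define

$$
\operatorname{agr}(x)=2\sum_{e\text{ agrees with }x}w_e,\qquad P_\mu(x)=\frac{\operatorname{agr}(x)}{\mu(C)}.
$$

Polarity is the case $\mu\equiv1$. The quantity $|x_u|+|x_v|-|x_u-\sigma_{uv}x_v|$ equals $2$ on agreeing edges and $0$ on all others, so

$$
\beta(x)=\frac{\sum_{uv\in E}w_{uv}|x_u-\sigma_{uv}x_v|}{\operatorname{vol}(C)}=1-P_d(x).
$$

These are the formulas of [19], with an edge inside a band counted from both ends, as in [1].

Let $\bar d=\operatorname{vol}(V)/\mu(V)$. The *skew* of an instance is $\Delta=\max_v d_v/(\mu_v\bar d)$. For Polarity it is the maximum degree divided by the average degree.

**Seed nodes.** The seeds are two disjoint, possibly empty, sets $S_1,S_2\subseteq V$. We assume that they are consistent: edges inside $S_1$ or inside $S_2$ are positive, and edges between them are negative.

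**Problem (MaxPolar).** *Given $G$, $\mu$, $S_1$ and $S_2$, maximize $P_\mu(x)$ over communities with $x=1$ on $S_1$ and $x=-1$ on $S_2$.*

We write $\mathrm{OPT}$ for the optimum. When $\mu=d$ we put $h=1-\mathrm{OPT}$. This is the local signed Cheeger constant $h(S_1,S_2,k)$ of [19] at $k=\infty$.

**Claim 1 (Coin flips).** *Let $C$ contain the seeds, and give its other nodes independent uniform signs. Then $\mathbb E\operatorname{agr}(x)$ is at least the weight of the edges inside $C$. In particular, $\mathrm{OPT}\ge\bar d/2$ and $h\le1/2$.*

*Proof.* Every edge inside $C$ agrees with probability at least $1/2$. For the last statement take $C=V$. ∎

**A relaxation.** Assign a vector $\mathbf p_v$ to each node. For a node $v$ and an edge $e=uv$, write

$$
y_v=\|\mathbf p_v\|^2,\quad m_e=\min(y_u,y_v),\quad M_e=\max(y_u,y_v),\quad z_e=\sigma_e\langle\mathbf p_u,\mathbf p_v\rangle .
$$

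Consider the semidefinite program

$$
\begin{aligned}
\text{maximize}\quad&Z=\sum_e w_e(m_e+z_e)\\
\text{subject to}\quad&\sum_v\mu_vy_v=1,\qquad |z_e|\le m_e\ \text{ for all }e,\\
&\mathbf p_v=\mathbf p_0\text{ on }S_1,\quad \mathbf p_v=-\mathbf p_0\text{ on }S_2,\quad y_v\le\|\mathbf p_0\|^2\ \text{ for all }v.
\end{aligned}\tag{1}
$$

The last line is omitted when there are no seeds.

**Claim 2.** *The optimal value of (1) is at least $\mathrm{OPT}$.*

*Proof.* Given a feasible community, use the one-dimensional vectors $\mathbf p_0=1/\sqrt{\mu(C)}$ and $\mathbf p_v=x_v\mathbf p_0$. Then $m_e+z_e$ equals $2/\mu(C)$ on agreeing edges and $0$ on all others. ∎

## 3 Theoretical analysis

We state the three theorems first. Their proofs follow, and Section 3.4 summarizes the algorithm. Put $\nu=\frac34(1+\frac1\pi)\approx0.9887$.

**Theorem 1 (Approximation guarantee).** *For every $\varepsilon>0$, a randomized polynomial-time algorithm returns a feasible community $x$ that satisfies the following with high probability.*

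*(a) For every $\mu$, we have $P_\mu(x)\ge\big(\frac12+\frac1{4\pi\sqrt\Delta}-\varepsilon\big)\mathrm{OPT}$.*

*(b) If $\mu=d$, then $\beta(x)\le\frac12-\nu(\frac13-h)+\varepsilon$ and $1-\beta(x)\ge(\frac34-\varepsilon)(1-h)$.*

*(c) If $\mu=d$ and $h\le h_0$, where $0<h_0\le0.029$, then $\beta(x)\le\frac1\pi\arccos(1-2h_0)+\varepsilon$.*

**Theorem 2 (Hardness without seeds).** *It is NP-hard to approximate the maximum Polarity within any constant factor greater than $1/2$, even when $S_1=S_2=\varnothing$.*

We call a problem *UG-hard* if it is NP-hard under the Unique Games Conjecture [11]. A proof of the conjecture has recently been announced [16]. Given that result, the next theorem states NP-hardness.

**Theorem 3 (Hardness with seeds).** *For every $\varepsilon>0$, the following tasks are UG-hard.*

*(a) Approximating the maximum Polarity within $\frac12+\frac{K_0}{\sqrt\Delta}$ on instances of skew at most $\Delta$. Here $K_0$ is an absolute constant and $\Delta$ is any sufficiently large constant.*

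*(b) Distinguishing $h\le\frac38+\varepsilon$ from $h\ge\frac12-\varepsilon$, with a single seed.*

*(c) Distinguishing $h\le h_0$ from $h\ge\frac1\pi\arccos(1-2h_0)-\varepsilon$, with a single seed, for any fixed $h_0\in(0,\frac12)$.*

In (b) and (c) the seed carries a constant fraction of the total volume. These two statements therefore also hold for the volume-bounded problem of [19], with a sufficiently large constant $k$.

### 3.1 Proof of Theorem 1

Take an optimal solution of (1). For $0<t\le\max_vy_v$, let $C_t=\{v:y_v\ge t\}$. Every $C_t$ contains the seeds, and $\int\mu(C_t)\,dt=1$. An edge $e$ lies inside $C_t$ exactly when $t\le m_e$.

Define $r_e=\sqrt{m_e/M_e}$ and $c_e=z_e/\sqrt{m_eM_e}$, with $r_e=c_e=0$ if $m_e=0$. Then

$$
m_e=r_e^2M_e,\qquad z_e=r_ec_eM_e,\qquad |c_e|\le r_e\le1 .
$$

We split $C_t$ in two ways. The first uses coin flips. The second uses a random hyperplane through the origin, oriented so that the seeds receive their prescribed signs. Under the hyperplane, an edge inside $C_t$ agrees with probability $\frac12+\frac1\pi\arcsin c_e$ [9]. For the two splits, $\int\mathbb E\operatorname{agr}\,dt$ is therefore at least

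$$
R_{\rm coin}=\sum_ew_em_e\qquad\text{and}\qquad R_{\rm hyp}=\sum_ew_em_e\Big(1+\frac2\pi\arcsin c_e\Big),
$$

respectively. Since $\int\mu(C_t)\,dt=1$, some threshold and some split have expected score at least $\max(R_{\rm coin},R_{\rm hyp})$. Section 3.4 turns this expectation into a guarantee with high probability. It remains to bound the two quantities.

**Part (a).** For $0<r\le1$ and $|c|\le r$ we have

$$
\arcsin c\ge r-\frac\pi2\Big(1-\frac cr\Big).
$$

This follows from $\arcsin c\ge c$ when $c\ge0$, and from $\arcsin c\ge\pi c/2\ge\pi c/(2r)$ when $c<0$. Multiplying by $\frac2\pi w_em_e$ and summing gives

$$
R_{\rm coin}+R_{\rm hyp}\ge Z+\frac2\pi\sum_ew_em_er_e .
$$

By Claims 1 and 2, $R_{\rm coin}\ge Z/2\ge\bar d/4$. Also $\sum_ew_eM_e\le\sum_vd_vy_v\le\Delta\bar d$. So the mean of $r_e^{-2}$ under the weights $w_em_e$ is at most $4\Delta$. By Jensen's inequality, the mean of $r_e$ is at least $1/(2\sqrt\Delta)$. Hence

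$$
R_{\rm coin}+R_{\rm hyp}\ge Z\Big(1+\frac1{2\pi\sqrt\Delta}\Big),
$$

and the larger of the two terms gives (a).

**Part (b).** We use the following inequality on each edge.

**Claim 3.** *For $|c|\le r\le1$,*

$$
r^2\Big(1+\frac2\pi\arcsin c\Big)\ge\frac{1+r^2}2+\nu\Big(r^2+rc-\frac23(1+r^2)\Big).
$$

*Proof.* Let $\alpha=\frac14(1-\frac1\pi)>0.17$. The left side minus the right side is

$$
Q(r,c)=r^2\Big(\frac2\pi\arcsin c+\alpha\Big)-\nu rc+\frac1{2\pi}.
$$

If $c<0$, then $Q\ge|c|r(\nu-r)+\frac1{2\pi}\ge\nu-1+\frac1{2\pi}>0$.

If $0\le c\le\frac12$, then $Q\ge r^2(\frac2\pi c+\alpha)-rc+\frac1{2\pi}$. This quadratic in $r$ has discriminant $c^2-\frac2\pi(\frac2\pi c+\alpha)$. The discriminant is convex in $c$ and negative at $c=0$ and $c=\frac12$, so $Q>0$.

If $c\ge\frac12$, then $\partial Q/\partial r\ge2c(\frac13+\alpha)-c>0$ for $r\ge c$. It thus suffices to take $r=c$. With $p=c^2$,

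$$
Q(c,c)=F(p)-\Big(1+\frac1\pi\Big)\Big(p-\frac12\Big),\qquad F(p)=\frac{p-1}2+\frac{2p}\pi\arcsin\sqrt p .
$$

The function $p\arcsin\sqrt p$ is a positive combination of the powers $p^{3/2},p^{5/2},\dots$, so $F$ is convex. Since $F(\frac12)=0$ and $F'(\frac12)=1+\frac1\pi$, we get $Q(c,c)\ge0$. ∎

When $\mu=d$ we have $\sum_ew_e(m_e+M_e)=1$. Multiply Claim 3 by $w_eM_e$ and sum over the edges:

$$
R_{\rm hyp}\ge\tfrac12+\nu\big(Z-\tfrac23\big)\ge\tfrac12+\nu\big(\tfrac13-h\big).
$$

This is the first statement. If $h\le\frac13$, the right side is at least $\frac34(1-h)$, because $\nu\ge\frac34$. If $h>\frac13$, coin flips on all of $V$ give $\frac12>\frac34(1-h)$.

**Part (c).** Put

$$
\theta=\arccos(1-2h_0),\qquad B=\frac2{\pi\sin\theta},\qquad A=\frac\theta\pi-Bh_0 .
$$

Then $2A+B=\frac2\pi(\theta+\cot\theta)$, which decreases in $\theta$. At $h_0=0.029$ we have $\theta>\sin\theta>0.3356$ and $\cot\theta>2.8067$, so $\theta+\cot\theta>\pi$. Hence $A+B-1\ge B/2$ throughout our range.

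For every $\psi\in[0,\pi]$,

$$
\frac\psi\pi\le A+\frac B2(1-\cos\psi).\tag{2}
$$

Indeed, the right side minus the left side has derivative $(\sin\psi/\sin\theta-1)/\pi$. Its minimum is therefore at $\psi=\theta$ or $\psi=\pi$, where its values are $0$ and $A+B-1>0$.

Apply (2) with $\psi=\arccos c$. For $|c|\le r\le1$,

$$
\begin{aligned}
1+r^2-r^2\Big(1+\frac2\pi\arcsin c\Big)&=1-r^2+\frac{2r^2\psi}\pi\\
&\le1-r^2+2Ar^2+Br^2(1-c)\\
&\le A(1+r^2)+B(1-rc).
\end{aligned}
$$

The last step holds because the difference of its two sides is $(1-r)\big[(A+B-1)(1+r)-Brc\big]\ge0$. Multiplying by $w_eM_e$ and summing gives

$$
1-R_{\rm hyp}\le A+B(1-Z)\le A+Bh_0=\theta/\pi .\qquad∎
$$

### 3.2 Proof of Theorem 2

The following lemma lets us work with a general node measure.

**Lemma 1 (Copying nodes).** *Replace each node $v$ by $n_v\ge1$ copies of measure $\mu_v/n_v$. Copies of a seed are seeds of the same band. Spread each edge $uv$ evenly over the $n_un_v$ pairs of copies. Then $\mathrm{OPT}$ and the ratios $d_v/\mu_v$ are unchanged. This also holds when there are parallel edges.*

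*Proof.* A community of the original graph lifts to one with the same score. Conversely, take a community of the new graph, and give each original node the value of an independently chosen random copy. This preserves both $\operatorname{agr}$ and $\mu(C)$ in expectation. So the inequality $\operatorname{agr}\le\mathrm{OPT}\cdot\mu(C)$ passes to the new graph. Each copy of $v$ has degree $d_v/n_v$. ∎

If all measures are polynomially bounded multiples of one unit, Lemma 1 and a rescaling produce a Polarity instance of polynomial size.

A *constraint* is a list of $K$ literals $\pm v$ on distinct $\pm1$-valued variables. We use Chan's theorem for the Hadamard predicate. The form below follows from [14, Theorem 18], after rounding the constraint weights.

**Proposition 1 (Chan [5]).** *Let $K+1\ge4$ be a power of two, and let $\eta>0$. Given a multiset of constraints, it is NP-hard to distinguish the following cases.*

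- *Yes: some assignment makes all $K$ literals equal to $+1$ in at least a $\frac1{K+1}-\eta$ fraction of the constraints.*
- *No: under every assignment, the literal values of a random constraint are within total variation distance $\eta$ of uniform on $\{\pm1\}^K$.*

**Construction.** Fix an integer $t\ge2$, and put $\varepsilon=1/t$ and $\gamma=\varepsilon(2K)^{-t}$. Choose $K$ large, and then $\eta$ small, so that

$$
\frac1{K+1}-\eta\ge\frac1{2K}\qquad\text{and}\qquad \xi:=e^{-2\varepsilon^2K}+\eta\le\frac\gamma{4t^2}.
$$

Suppose there are $n$ constraints. Let $\lambda_v>0$ be the fraction of all literal occurrences that belong to the variable $v$. Create a node of measure $\gamma\lambda_v$ for each variable, and a node of measure $n^{-t}$ for each ordered $t$-tuple of constraints.

Each of the $tK$ literals of a tuple gives an edge from the tuple to its variable. The edge has the sign of the literal and weight $1/(2tKn^t)$. Discard the tuples in which a variable occurs with both signs, and merge parallel edges. A tuple then contributes to $\operatorname{agr}$ its measure times its fraction of agreeing literals.

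**Yes case.** Take all variables, with their assigned values. Give the value $+1$ to every tuple whose literals are all $+1$. No such tuple was discarded, and together they have measure $p\ge(2K)^{-t}$. The score is $p/(p+\gamma)\ge1/(1+\varepsilon)$.

**No case.** Let $x$ be a community, and let $\lambda$ be the sum of $\lambda_v$ over its variables. For $b=\pm1$, call a constraint *$b$-biased* if more than $(\frac12+\varepsilon)K$ of its literals have value $b$ under $x$.

By Markov's inequality, at most a $2\lambda$ fraction of the constraints are $b$-biased. Extending $x$ to a full assignment and applying Hoeffding's inequality shows that this fraction is also at most $\xi$. So the tuples that have two $b$-biased entries, for some $b$, have total measure at most

$$
2\binom t2\cdot2\lambda\xi\le\frac{\gamma\lambda}2 .
$$

In every other tuple, at most a $\frac12+\varepsilon+\frac1t$ fraction of the literals agree. The variables of $C$ have measure $\gamma\lambda$, so $\operatorname{agr}(x)\le(\frac12+2\varepsilon)\mu(C)$.

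The ratio between the two cases tends to $1/2$ as $t$ grows. Lemma 1 completes the proof. ∎

### 3.3 Proof of Theorem 3

All three parts use one reduction. For (a) and (b), the nodes form levels of geometrically growing measure, and the hidden community occupies a geometrically shrinking share of each level. Whenever it contains a node, it contains nearly all of that node's neighbors in the smaller levels, with agreeing signs. In the No case, communities do no better than thresholds of weakly correlated Gaussians.

For standard Gaussians $X,Y$ with correlation $\rho$, let

$$
\Gamma_\rho(a,b)=\Pr[X>t_a,\ Y>t_b],\qquad t_a=\Phi^{-1}(1-a),
$$

where $\Phi$ is the standard normal distribution function.

A *level system* consists of the following rational data.

- A seed measure $\gamma>0$.
- Finitely many levels $j$, each with a measure $\mu_j>0$ and a share $y_j\in(0,1]$.
- Links $e=(i,j)$ between distinct levels with $y_i\ge y_j$. Each has a weight $w_e>0$ and a parameter $\zeta_e\in(0,1]$, where $\zeta_e=1$ unless $y_i=y_j=1$.

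We require $\rho_e:=\zeta_e\sqrt{y_j/y_i}<1$ for every link. Let $D_j$ be the total weight of the links at level $j$, and define

$$
\mathrm{yes}=\frac{\sum_{e=(i,j)}w_e(1+\zeta_e)y_j}{\gamma+\sum_j\mu_jy_j},\qquad
\mathrm{no}=\max_{0\le a_j\le1/2}\ \frac{4\sum_{e=(i,j)}w_e\Gamma_{\rho_e}(a_i,a_j)}{\gamma+2\sum_j\mu_ja_j}.
$$

**Proposition 2.** *For every level system and every $\varepsilon>0$, it is UG-hard to distinguish $\mathrm{OPT}\ge\mathrm{yes}-\varepsilon$ from $\mathrm{OPT}\le\mathrm{no}+\varepsilon$. The instances have one isolated seed of measure $\gamma$. Their other nodes form classes of total measure $\mu_j$, and $d_v/\mu_v=D_j/\mu_j$ in class $j$. All measures are polynomially bounded multiples of one unit.*

The proof is in Appendix A.1.

**Part (a).** We first need an estimate for weak correlation.

**Claim 4.** *If $0\le\rho,a\le\frac12$ and $0<b\le\frac12$, then $\Gamma_\rho(a,b)\le b\big(a+\rho\sqrt{\ln(1/b)}\big)$.*

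*Proof.* For $Y\ge0$, using $t_a\ge0$ and $\Phi'\le1/\sqrt{2\pi}$,

$$
\Pr[X>t_a\mid Y]\le\Phi\Big(-t_a+\frac{\rho Y}{\sqrt{1-\rho^2}}\Big)\le a+\frac{\rho Y}2 .
$$

Let $\bar y=\mathbb E[Y\mid Y>t_b]$. Jensen's inequality gives $e^{s\bar y}\le e^{s^2/2}/b$ for every $s$. Taking $s=\bar y$ shows that $\bar y\le\sqrt{2\ln(1/b)}$. Now average the display over $Y>t_b$. ∎

Let $m$ be a large integer, $\delta=2^{-m}$ and $L=m2^m$. Take $\gamma=1$ and levels $0,\dots,L$, with $\mu_j=4^j$ and $y_j=4^{-j}$. For $m\le j\le L$ and $1\le i\le m$, add the link $(j-i,j)$ with weight $f_i4^j$, where

$$
f_1=\dots=f_{m-1}=\delta,\qquad f_m=1 .
$$

This link has correlation $2^{-i}$. The light links serve to cancel the logarithm in Claim 4.

Put $f=\sum_if_i\in[1,2]$. Then

$$
\mathrm{yes}=\frac{2f(L-m+1)}{L+2}\ge2f(1-2\delta).
$$

We have $D_j/\mu_j\le f+\sum_if_i4^i\le2\cdot4^m$. The links into level $L$ alone give $\operatorname{vol}(V)\ge2\cdot4^L\ge\mu(V)$. So the skew is at most $2\cdot4^m$.

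**Claim 5.** *For large $m$, we have $\mathrm{no}\le f+30\delta$.*

*Proof.* Fix the numbers $a_j$, and put $p_j=2a_j$, $W_j=4^jp_j$ and $W=\sum_jW_j$. The denominator in the definition of $\mathrm{no}$ is $1+W$. Since $\sum_if_i2^{-i}\le2\delta$, Claim 4 bounds the numerator by

$$
\sum_{j\ge m,\ p_j>0}W_j\Big(f-\ell_j+4\delta\sqrt{\ln(2/p_j)}\Big),\qquad\text{where }\ \ell_j=\sum_{i=1}^mf_i(1-p_{j-i}).\tag{3}
$$

Call level $j$ *full* if $p_j\ge\frac12$, and declare a fictitious level $-1$ to be full. Let $n_j\ge1$ be the least integer such that $j-n_j$ is full, and put $U_j=2\cdot4^{j-2n_j}$. Then

$$
\ln(2/p_j)=2n_j\ln4+\ln(U_j/W_j)\le3n_j+U_j/W_j,
$$

and therefore

$$
W_j\sqrt{\ln(2/p_j)}\le W_j\sqrt{3n_j}+\tfrac12(U_j+W_j).\tag{4}
$$

Grouping the levels $j$ by the full level $j-n_j$ gives

$$
\sum_jU_j\le\sum_{k\text{ full}}2\cdot4^k\sum_{n\ge1}4^{-n}\le\frac16+\frac43W.\tag{5}
$$

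Next we show that $4\delta\sqrt{3n_j}-\ell_j\le25\delta$ for every $j\ge m$. If $n_j\le m$, then $\ell_j\ge\delta(n_j-1)/2$, and $4\sqrt{3n}-(n-1)/2\le25$ for all $n$. If $n_j>m$, then level $j-m$ is not full, so $\ell_j\ge\frac12$. In that case $4\delta\sqrt{3n_j}\le4\delta\sqrt{3(L+1)}\le\frac12$ for large $m$.

Combining this with (4) and (5), the sum (3) is at most

$$
(f+25\delta)W+2\delta\Big(\frac16+\frac73W\Big)\le(f+30\delta)(1+W).\qquad∎
$$

Hence $\mathrm{no}/\mathrm{yes}\le\frac12+O(2^{-m})$. Given $\Delta$, choose the largest $m$ with $2\cdot4^m\le\Delta$. Proposition 2 and Lemma 1 prove (a).

For the other two parts, we must turn the node measure into the degree.

**Lemma 2 (Padding degrees).** *Suppose $d_v\le\mu_v$ for all $v$, and let $\varepsilon>0$. In polynomial time one can construct a graph with the same seeds for which*

$$
\mathrm{OPT}\le1-h\le\max(\mathrm{OPT},\tfrac12+\varepsilon).
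$$

*Here $\mathrm{OPT}$ refers to the original instance.*

*Proof.* Add an all-negative clique on $N$ nodes, with every edge of weight $\mu(V)$. Join each old node $v$ with $d_v<\mu_v$ to a clique node by an edge of weight $\mu_v-d_v$. Every old node now has degree $\mu_v$, so a community that avoids the clique keeps its score.

A community with $n\ge1$ clique nodes has $\operatorname{agr}\le(n^2/2+2)\mu(V)$ and volume at least $n(N-1)\mu(V)$. Its score is at most $(N/2+2)/(N-1)$, which is at most $\frac12+\varepsilon$ for large $N$. ∎

**Part (b).** Let $q=11/5$. Take $\gamma=1$ and levels $0,\dots,L$, with $\mu_j=(q+1)q^j$ and $y_j=q^{-j}$. For $1\le j\le L$, add the link $(j-1,j)$ with weight $q^j$. Then $D_j\le\mu_j$, every link has correlation $\sqrt{5/11}$, and

$$
\mathrm{yes}=\frac{2L}{1+(q+1)(L+1)}\longrightarrow\frac58\qquad(L\to\infty).
$$

The main step is to charge the value of each link to its two levels. The next claim is proved in Appendix A.2.

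**Claim 6.** *There are nonnegative functions $\varphi_1,\varphi_2$ on $[0,\frac12]$ such that, for all $a,b\in[0,\frac12]$,*

$$
\Gamma_{\sqrt{5/11}}(a,b)\le\varphi_1(a)+\varphi_2(b)\qquad\text{and}\qquad q\varphi_1(b)+\varphi_2(b)\le\frac{q+1}4\,b .
$$

It follows that

$$
4\sum_{j=1}^Lq^j\,\Gamma_{\sqrt{5/11}}(a_{j-1},a_j)\le4\sum_{j=0}^Lq^j\big(q\varphi_1(a_j)+\varphi_2(a_j)\big)\le\sum_{j=0}^L\mu_ja_j .
$$

Thus $\mathrm{no}\le\frac12$. Proposition 2 and Lemma 2 prove (b).

**Part (c).** Here we use the noisy-cube construction of [12], and check that leaving out nodes does not help. Fix a rational $h_1\in(0,h_0)$. Take two levels with $\mu_j=y_j=1$, joined by one link of weight $1$ with $\zeta=\rho=1-2h_1$. Then $\mathrm{yes}=(2-2h_1)/(2+\gamma)$, which exceeds $1-h_0$ for small $\gamma$.

The probability $\Pr[Y\ge X\mid X=t]$ decreases in $t$. So, for $a\le\frac12$,

$$
\Pr[X>t_a,\ Y\ge X]\le2a\Pr[Y\ge X>0]=a\,\Gamma_\rho(\tfrac12,\tfrac12).
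$$

Adding the symmetric bound gives $\Gamma_\rho(a,b)\le(a+b)\Gamma_\rho(\frac12,\frac12)$. Hence

$$
\mathrm{no}\le2\Gamma_\rho(\tfrac12,\tfrac12)=1-\tfrac1\pi\arccos\rho .
$$

Take $h_1$ close to $h_0$, and apply Proposition 2 and Lemma 2. ∎

### 3.4 The algorithm

**Algorithm 1.**

1. Solve the program (1).
2. Split each of the at most $|V|$ distinct sets $C_t$ by coin flips and by a random hyperplane. Also split $V$ by coin flips.
3. Repeat step 2 independently $O(\varepsilon^{-1}\log|V|)$ times, and return the community with the highest score.

Every candidate is feasible, so its score lies in $[0,\mathrm{OPT}]$. By Markov's inequality, each candidate scores at least its expectation minus $\varepsilon\,\mathrm{OPT}$ with probability at least $\varepsilon/(1+\varepsilon)$. Step 3 therefore attains the bounds of Section 3.1 with high probability. As usual, the error in solving (1) is absorbed in $\varepsilon$.

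## 4 Conclusion

Coin flips on a densest subgraph are an optimal approximation algorithm for Polarity, and for seeded search the possible gain at skew $\Delta$ is of order $1/\sqrt\Delta$. For the signed bipartiteness ratio, a community can be far better than random while no efficient algorithm finds anything better than random.

Three questions remain open. (*i*) Where between $1/3$ and $3/8$ does it become hard to beat $\beta=1/2$? (*ii*) Does Theorem 3 hold without seeds? We use them only to exclude communities of vanishing measure. (*iii*) What are the best factors when all edges are negative? Our reductions need both signs.

## A Appendix

### A.1 Proof of Proposition 2

A unique game consists of a biregular bipartite graph on $U\cup W$ and a bijection $\pi_{uv}:[R]\to[R]$ for each edge, where $u\in U$ and $v\in W$. A labeling $\ell$ satisfies the edge if $\pi_{uv}(\ell(v))=\ell(u)$. The conjecture [11, 13] states that for every $\eta'>0$ there is an $R$ for which it is NP-hard to distinguish games of value at least $1-\eta'$ from games of value at most $\eta'$.

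The *influence* $\operatorname{Inf}_l(F)$ is the expected variance of $F$ in coordinate $l$, given all other coordinates.

**Proposition 3 (Mossel [15, Theorem 1.14]).** *Fix a pair of finitely valued random variables with maximal correlation at most $\rho<1$. Let $(\omega,\omega')$ consist of $R$ independent copies of the pair. For every $\eta>0$ there is a $\tau>0$, independent of $R$, such that any $[0,1]$-valued functions $F,F'$ with all influences at most $\tau$ satisfy*

$$
\mathbb E[F(\omega)F'(\omega')]\le\Gamma_\rho(\mathbb EF,\mathbb EF')+\eta .
$$

**The coupling.** Let $\Omega_j$ be the distribution that gives probability $y_j/2$ to each of $\pm1$ and the rest to $0$. For a link $e=(i,j)$, draw three independent variables: a uniform sign $s$, a sign $s'$ with mean $\zeta_e$, and a uniform $T\in[0,1]$. Couple $\Omega_i$ and $\Omega_j$ by

$$
\omega=s\,\mathbf 1[T\le y_i],\qquad\omega'=ss'\,\mathbf 1[T\le y_j].
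$$

A mean-zero function on $\Omega_i$ is a combination of the odd function $\omega$ and the even function $|\omega|-y_i$. Odd and even functions are uncorrelated under the coupling. The two odd functions have correlation $\rho_e$. If $y_i=1$, the even function vanishes. Otherwise $\zeta_e=1$, and the two even functions have correlation

$$
\sqrt{\frac{y_j(1-y_i)}{y_i(1-y_j)}}\le\rho_e .
$$

So the maximal correlation is $\rho_e$.

**Construction.** Fix a small rational $\eta>0$. Let $\tau$ satisfy Proposition 3 for all links, and let $J$ be the number of levels. Start from a unique game with $\eta'<\min(\eta,\ \eta^2\tau^2/(4J))$.

Besides the seed, create a node $(v,j,\omega)$ for every $v\in W$, every level $j$ and every $\omega$ in the support of $\Omega_j^R$. Its measure is $\mu_j\Pr[\omega]/|W|$. For each link $e=(i,j)$, distribute the weight $w_e$ according to the following experiment.

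1. Pick a uniform $u\in U$ and two independent uniform neighbors $v,v'$ of $u$.
2. Draw $(\omega,\omega')$ from $R$ independent copies of the coupling.
3. Obtain $\tilde\omega$ and $\tilde\omega'$ by resampling each coordinate of each vector from its marginal, independently with probability $\eta$.
4. Draw independent uniform signs $b,b'$. Output an edge of sign $bb'$ between $(v,i,b\,\tilde\omega\circ\pi_{uv})$ and $(v',j,b'\,\tilde\omega'\circ\pi_{uv'})$.

Within its class, each endpoint is distributed in proportion to the node measure. This gives the stated degrees. The graph has no loops, and we remove parallel edges at the end.

**Yes case.** Given a good labeling, put $x(v,j,\omega)=\omega_{\ell(v)}$ and include the seed. This community has measure $\gamma+\sum_j\mu_jy_j$.

With probability at least $1-4\eta$, both game edges are satisfied and coordinate $\ell(u)$ is resampled in neither vector. In that event the sampled edge agrees exactly when $\omega_{\ell(u)}=\omega'_{\ell(u)}\ne0$. So it agrees with probability at least $(1+\zeta_e)y_j/2-4\eta$. The score is at least $\mathrm{yes}-8\eta\sum_ew_e/\gamma$.

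**No case.** For a feasible community $x$, define

$$
F_{v,j}(\omega)=\Pr_{b,\tilde\omega}\big[b\,x(v,j,b\tilde\omega)=1\big],\qquad
F_{u,j}(\omega)=\mathbb E_{v\sim u}F_{v,j}(\omega\circ\pi_{uv}),\qquad
a_{u,j}=\mathbb EF_{u,j}.
$$

Replacing $b$ by $-b$ shows that $b\,x(v,j,b\tilde\omega)=-1$ with probability $F_{v,j}(-\omega)$. The coupling is invariant under negating both vectors. Therefore $a_{u,j}\le\frac12$, and

$$
\mu(C)=\mathbb E_u\Big[\gamma+2\sum_j\mu_ja_{u,j}\Big],\qquad
\operatorname{agr}(x)=\mathbb E_u\Big[4\sum_{e=(i,j)}w_e\,\mathbb E\big[F_{u,i}(\omega)F_{u,j}(\omega')\big]\Big].\tag{6}
$$

Call $u$ *influential* if $\operatorname{Inf}_l(F_{u,j})>\tau$ for some $l$ and $j$. We claim that at most an $\eta$ fraction of $U$ is influential.

Suppose not, and label each influential $u$ by such an $l$. Influence is convex and at most $1$. So at least a $\tau/2$ fraction of the neighbors $v$ of $u$ satisfy $\operatorname{Inf}_{\pi_{uv}^{-1}(l)}(F_{v,j})\ge\tau/2$.

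Resampling multiplies the degree-$n$ part of a function by $(1-\eta)^n$. The influences of $F_{v,j}$ therefore sum to at most $\max_nn(1-\eta)^{2n}\le1/\eta$. Thus each $v$ has at most $2J/(\eta\tau)$ coordinates whose influence is at least $\tau/2$ at some level. Label $v$ by a random one of them, if there is any. In expectation this satisfies at least an $\eta^2\tau^2/(4J)>\eta'$ fraction of the game, a contradiction.

For every $u$ that is not influential, apply Proposition 3 and the definition of $\mathrm{no}$ inside (6). For the others, bound each product by $1$. This gives

$$
\operatorname{agr}(x)\le\mathrm{no}\cdot\mu(C)+8\eta\sum_ew_e .
$$

The seed guarantees $\mu(C)\ge\gamma$. So for small $\eta$, the error in the score is at most $\varepsilon/2$ in both cases.

**Removing parallel edges.** Merge parallel edges of equal sign. Let $H$ be a Hadamard matrix of order $N/2$, and put

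$$
B=\begin{pmatrix}H&-H\\-H&H\end{pmatrix}.
$$

Its rows and columns sum to zero, and its spectral norm is $\sqrt{2N}$.

Replace each non-seed node by $N$ copies that share its measure equally. Suppose a pair of nodes carries positive weight $w^+$ and negative weight $w^-$. Between their copies $p$ and $p'$, put positive weight $w^+(1+B_{pp'})/N^2$ and negative weight $w^-(1-B_{pp'})/N^2$. At most one of these is nonzero, and the ratios $d_v/\mu_v$ are preserved.

Compare this with the even spreading of Lemma 1. For each sign, the agreeing pairs of copies form two rectangles. The sum of $B$ over a rectangle is at most $N\sqrt{2N}$ in absolute value. So every score differs by $O\big(\sum_ew_e/(\gamma\sqrt N)\big)$, which is at most $\varepsilon/2$ for a large constant $N$. ∎

### A.2 Proof of Claim 6

Put $\rho=\sqrt{5/11}$, $\bar\rho=\sqrt{6/11}$ and $z_0=0.72$. Write $X=\rho Y+\bar\rho Y'$, where $Y$ and $Y'$ are independent standard Gaussians. Define

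$$
\varphi_1(a)=\Pr[X>t_a,\ Y'<-z_0],\qquad\varphi_2(b)=\Pr[Y>t_b,\ X>0,\ Y'\ge-z_0].
$$

Since $t_a\ge0$, splitting on whether $Y'<-z_0$ gives $\Gamma_\rho(a,b)\le\varphi_1(a)+\varphi_2(b)$.

For the second inequality, write $t=t_b$. Conditioning on $X=t$ and on $Y=t$, respectively, gives

$$
\varphi_1'(b)=\Phi\Big(-\frac{z_0+\bar\rho t}\rho\Big),\qquad\varphi_2'(b)=\Phi\Big(\min\Big(z_0,\frac{\rho t}{\bar\rho}\Big)\Big).
$$

Both $\varphi_1$ and $\varphi_2$ vanish at $0$. We must therefore show that

$$
g=0.8-2.2\,\varphi_1'-\varphi_2'
$$

has a nonnegative integral over $[0,b]$ for every $b\le\frac12$.

Let $b_0$ be the point with $t_{b_0}=z_0\bar\rho/\rho$. Since $dt/db=-1/\Phi'(t)$,

$$
\varphi_1''(b)=\frac{\bar\rho}\rho\exp\Big(\frac{t^2}2-\frac{(z_0+\bar\rho t)^2}{2\rho^2}\Big),\qquad
\varphi_2''(b)=\begin{cases}0,&b<b_0,\\-\dfrac\rho{\bar\rho}\,e^{t^2/12},&b>b_0.\end{cases}
$$

Because $\bar\rho>\rho$, on each side of $b_0$ both expressions are nonincreasing in $t\ge0$, and hence nondecreasing in $b$. So $g$ is concave on $[0,b_0]$ and on $[b_0,\frac12]$. It is then enough to evaluate $g$ at five points, which we do in Table 2.

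| $t$ | $b$ | $\varphi_1'(b)$ | $\varphi_2'(b)$ | Lower bound on $g(b)$ |
|---|---|---|---|---|
| $\infty$ | $0$ | $0$ | $0.7642$ | $0.035$ |
| $1.2$ | $0.1151$ | $0.0086$ | $0.7642$ | $0.016$ |
| $t_{b_0}\approx0.7887$ | $0.2151$ | $0.0267$ | $0.7642$ | $-0.024$ |
| $0.4$ | $0.3446$ | $0.0660$ | $0.6425$ | $0.012$ |
| $0$ | $0.5$ | $0.1428$ | $0.5$ | $-0.015$ |

*Table 2: The three middle columns are values of $\Phi$, rounded to four decimals.*

By concavity, $g$ lies above the piecewise linear function through the lower bounds in the last column. That function is positive on the first interval, and its integral there exceeds $0.0029$. Its negative part consists of three triangles, with areas less than $0.0008$, $0.0011$ and $0.0007$. These sum to less than $0.0029$, so $\int_0^bg\ge0$ for all $b\le\frac12$. ∎
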